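# Estimating TV Distance from Sample Streams: The Tight Sample–Space Trade-off for Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Chanda estimate the Total Variation (TV) distance between two Lipschitz, sub-Weibull densities to error $\varepsilon$ using $\widetilde O(\varepsilon^{-3})$ streamed samples and $\widetilde O(1/\varepsilon)$ counters. We ask how many samples these counters save. With $w$ words of $\log_2(1/\varepsilon)$ bits, we show that the optimal number of samples is $\Theta(\varepsilon^{-3}/\log^2 w)$ for every $w$ between a constant and $1/\varepsilon$. Further space does not help. Thus constantly many words suffice at $\varepsilon^{-3}$ samples, whereas the statistically optimal sample size requires polynomial space. For $s$-Hölder densities on $\mathbb R^d$, the trade-off is $\Theta(\varepsilon^{-2-d/s}/\log^{1+d/s}w)$. The lower bound follows from a moment-matching theorem in which the number of memory words replaces the number of unknown parameters. We also show that separately computed, mergeable summaries have optimal size $\widetilde\Theta(\varepsilon^{-2d/(2s+d)})$. The trade-off extends to the hockey-stick divergences used in privacy auditing.

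## 1 Introduction

An auditor who compares two output distributions wants a single number. The usual method summarises both distributions and compares the summaries, which may take far more space than that number requires.

**TV Distance from Streams.** Basu and Chanda (2025) follow this method with bucketed Misra–Gries summaries. For Lipschitz densities on $\mathbb R$ with sub-Weibull tails, they use $\widetilde O(\varepsilon^{-3})$ samples and $\widetilde O(1/\varepsilon)$ counters. They support the tightness of this space bound with a lower bound for frequency estimation. That bound does not apply to an algorithm that outputs only the distance.

Without a space constraint, approximating the absolute value by smooth functions saves logarithmic factors in samples (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). For the $L_1$ norm in white noise, Han et al. (2020) determine the saving over Besov classes and leave a logarithmic gap for Hölder classes. All these estimators keep a full histogram or kernel estimate. This leads to our question:

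<p align="center"><i>How many samples does TV estimation between smooth densities need with a given number of counters?</i></p>

**Inference with Bounded Memory.** Sample–space trade-offs have been studied for testing discrete distributions (Diakonikolas et al., 2019) and for discrete entropy (Acharya et al., 2019; Aliakbarpour et al., 2022). The closest result is due to Lyu and Huang (2026). At constant error, estimating entropy on $k$ symbols with $C\log k\le m\le k$ bits takes $\Theta(k/\log m)$ samples, and the lower bound uses moment matching. Their saving depends on the number of *bits*, so it is already unbounded with constantly many words. In our problem the saving depends on the number of *words*, and proving this requires a finer lower bound.

**Our contributions** are as follows.

1. *The complete trade-off.* We determine the sample complexity up to constant factors, from constantly many words to unlimited space, for every smoothness and dimension (Theorem 3).

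2. *Moment matching for streams.* We show that matching $O(\log w)$ moments of two priors fools every algorithm with $w$ words, however many parameters the family has (Theorem 7).

3. *Optimal mergeable summaries.* When each stream must be summarised separately, we determine the optimal size up to logarithmic factors (Theorem 8).

For Lipschitz densities on the line, the results compare as follows.

| Method | Words | Samples |
|---|---|---|
| Basu and Chanda (2025), mergeable | $\widetilde O(1/\varepsilon)$ | $\widetilde O(\varepsilon^{-3})$ |
| Bucketing and Jiao et al. (2018), bounded support | $O(1/\varepsilon)$ | $O(\varepsilon^{-3}/\log(1/\varepsilon))$ |
| Theorem 3 | any $w\in[C,1/\varepsilon]$ | $\Theta(\varepsilon^{-3}/\log^2w)$ |
| Theorem 8, mergeable with a shared seed | $\widetilde\Theta(\varepsilon^{-2/3})$ | $O(\varepsilon^{-3})$ |

## 2 Preliminaries

**Notations.** For densities $p,q$, we write $f=p-q$, so that $\mathrm{TV}(p,q)=\frac12\int|f|$. The Euclidean norm is $|\cdot|$, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$ for a random variable $Z$. Entropy $H$ and mutual information $I$ are in nats.

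**Poisson Batches.** A *batch of intensity* $\nu>0$ consists of $\mathrm{Poi}(\nu)$ fresh samples from $p$ and, independently, $\mathrm{Poi}(\nu)$ fresh samples from $q$. Given a bounded function $g$, a sample $x$ has weight $g(x)/\nu$ if it comes from $p$, and $-g(x)/\nu$ otherwise. Let $e_k$ be the $k$-th elementary symmetric polynomial of the weights, with $e_0=1$.

**Lemma 1 (Moments of a Batch).** *Let $y=\int gf$ and $\sigma^2=\nu^{-1}\int g^2(p+q)$. For all $\zeta,\zeta'\in\mathbb C$,*
$$\mathbb E\Big[\sum_k\zeta^ke_k\cdot\sum_k\zeta'^ke_k\Big]=\exp\big((\zeta+\zeta')y+\zeta\zeta'\sigma^2\big).$$
*Consequently,*
$$\mathbb Ee_k=\frac{y^k}{k!},\qquad \|e_k\|_2\le\sum_{l=0}^k\frac{\sigma^l}{\sqrt{l!}}\,\frac{|y|^{k-l}}{(k-l)!}.$$

*Proof.* The expression inside the expectation is the product of $(1+\zeta\xi)(1+\zeta'\xi)$ over the weights $\xi$. The Poisson generating functional gives the identity. Now compare the coefficients of $\zeta^k$ and of $\zeta^k\zeta'^k$. ∎

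## 3 Problem: Estimating TV Distance under a Space Budget

At each time $t=1,\dots,n$, an algorithm receives an independent pair $(X_t,Y_t)\sim p\otimes q$. It keeps a state $M_t\in\{0,1\}^m$, starting from a fixed $M_0$. The new state is an arbitrary function of $t$, $M_{t-1}$, the pair, and fresh randomness. The output is a function of $M_n$. As usual in this model, only the space retained between samples is charged.

**Structural Assumptions.** Fix $s>0$ and $d\ge1$, and put $r=\lceil s\rceil-1$ and $\gamma=d/s$.

**Assumption 2 (Smooth Sub-Weibull Densities).** *Each of the densities $p,q$ on $\mathbb R^d$ satisfies the following.*

- *Its derivatives of order $r$ are $(s-r)$-Hölder with constant $\ell$.*
- *Its derivatives of orders $1,\dots,r$ are bounded by $\ell$.*
- *$\Pr(|X|\ge t)\le c_\alpha\exp(-t^{1/\alpha})$ for all $t\ge0$.*

The case $s=d=1$ is the setting of Basu and Chanda, with the tail bound imposed on both sides. For lower bounds, we assume that $\ell$ and $c_\alpha$ exceed a constant depending on $(s,d,\alpha)$. All constants may depend on $(s,d,\ell,\alpha,c_\alpha)$, and $\varepsilon$ is sufficiently small throughout.

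Let $n^*(\varepsilon,m)$ be the least $n$ for which an $m$-bit algorithm estimates $\mathrm{TV}(p,q)$ within $\varepsilon$, with probability at least $2/3$, for all such $p,q$.

**Theorem 3 (Sample–Space Trade-off).** *There is a constant $C_\star$ such that, for every $m\ge C_\star\log_2(1/\varepsilon)$,*
$$n^*(\varepsilon,m)=\Theta\left(\frac{\varepsilon^{-2-\gamma}}{(\log w)^{1+\gamma}}\right),\qquad w=\min\left\{\frac{m}{\log_2(1/\varepsilon)},\ \varepsilon^{-\gamma}\right\}.$$
*If $m<\log_2(1/\varepsilon)-C_\star$, no number of samples suffices.*

In particular, coming within a constant factor of the unrestricted sample complexity requires $\varepsilon^{-\Omega(1)}$ bits. Any fixed positive power of $1/\varepsilon$ is enough.

## 4 Optimal Streaming Estimators of TV Distance

### 4.1 From Distance Estimation to Pointwise Estimation

We integrate $|f|$ over one tile $Q_z=z+[0,1]^d$, $z\in\mathbb Z^d$, at a time.

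Both densities are Hölder of order $s'=\min(s,1)$. Hence, if $p(x)=u$, then $p\ge u/2$ on a ball of radius $\min(1,cu^{1/s'})$ around $x$. Comparing the mass of this ball with the tail bound gives
$$\sup_{z+[0,2]^d}(p+q)\le v_z:=C\exp(-c|z|^{1/\alpha}).$$

Fix a step function $\chi$ supported on $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,r$. It exists as a tensor product, since a univariate polynomial of degree at most $r$ is determined by its integrals over $r+1$ disjoint intervals. For $0<a\le1$, let
$$\chi_{a,x}(y)=a^{-\gamma}\chi\big((y-x)/a^{1/s}\big).$$
By Taylor's theorem, there is a positive integer $C_0$ such that, for $x\in Q_z$,
$$\Big|\int\chi_{a,x}f-f(x)\Big|\le C_0a,\qquad \int\chi_{a,x}^2(p+q)\le Cv_za^{-\gamma}.\tag{1}$$

### 4.2 Estimating TV Distance

The construction has two steps. A power of two $L\ge1$ controls the trade-off, and we will take $L\asymp\log w$.

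**Step 1: Small Bias at One Point.** Following Lepski et al. (1999), we approximate the absolute value by low-frequency exponentials. We then split $f(x)$ into increments across bandwidths. Fine increments are noisy, but smoothness makes them small, so their exponentials can be replaced by short Taylor polynomials.

> **Algorithm 1: Pointwise estimator $T_a(x)$**, for $x\in Q_z$ and $a\le1/L$.
>
> For $j=0,\dots,\log_2L$:
>
> 1. Set $a_j=aL2^{-j}$. For $j=0$, take $g_0=\chi_{a_0,x}$ and $D_0=\infty$. For $j\ge1$, take $g_j=\chi_{a_j,x}-\chi_{a_{j-1},x}$ and $D_j=18C_0L2^{-j}$.
> 2. Read a fresh batch of intensity $\nu_j=2^{-j}v_za^{-2-\gamma}L^{-1-\gamma}$.
> 3. With the weights given by $g_j$, let $U_j(\omega)=\sum_{k\le D_j}(\mathrm i\omega)^ke_k$.
>
> Return $\displaystyle T_a(x)=\frac2\pi\int_0^{1/a}\frac{1-\operatorname{Re}\prod_jU_j(\omega)}{\omega^2}\,d\omega$.

The integrand is a polynomial in $\omega$. Each $g_j$ takes $O(1)$ values, so $O(1)$ counters determine $U_j$.

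**Lemma 4 (Pointwise Error).** *Algorithm 1 uses $O(L)$ counters and $O(v_za^{-2-\gamma}L^{-1-\gamma})$ samples in expectation. Moreover,*
$$\big|\mathbb ET_a(x)-|f(x)|\big|\le Ca,\qquad \big\|T_a(x)-|f(x)|\big\|_2\le ae^{CL}.$$

The proof is in Appendix A.

**Step 2: Averaging over Locations.** We combine the accuracies by multilevel Monte Carlo (Giles, 2008), which Price et al. (2026) have applied to TV estimation in autoregressive models. Put $\Delta_a=T_a-T_{2a}$ for dyadic $a<1/L$, and $\Delta_{1/L}=T_{1/L}$. Since $f$ is bounded, Lemma 4 gives a constant $C_1$ with
$$\|\Delta_a(x)\|_2\le ae^{C_1L}.\tag{2}$$
We spend the space on removing the factor $e^{C_1L}$, by following many locations on the same samples.

> **Algorithm 2: TV estimator.**
>
> For each $z$ with $|z|\le1/\varepsilon$:
>
> 1. Let $\eta_z$ be the largest power of two not exceeding $\varepsilon(1+|z|)^{-d-1}$. Let $\Gamma_z$ be the uniform grid in $Q_z$ with $\lceil\eta_z^{-1/s'}\rceil$ points per axis.
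> 2. For each dyadic $a\in[\eta_z,1/L]$, run $R_a=\lceil(a/\eta_z)^{2+3\gamma/4}\rceil$ successive rounds.
> 3. In each round, draw $P=\lceil e^{2C_1L}\rceil$ independent uniform points of $\Gamma_z$. Compute $\Delta_a$ at all of them from the same fresh batches. Add their average, divided by $R_a$, to a running sum.
>
> Return half the sum.

**Theorem 5 (PAC Guarantee).** *Let $C_2=4C_1+2\gamma+1$, and suppose $e^{C_2L}\le\varepsilon^{-\gamma}$. Algorithm 2 can be implemented with $O(\varepsilon^{-2-\gamma}L^{-1-\gamma})$ samples and $O(e^{C_2L}\log(1/\varepsilon))$ bits. Its error is $O(\varepsilon)$ with probability at least $2/3$.*

The proof is in Appendix B. The upper bound of Theorem 3 follows by rescaling $\varepsilon$ and taking the largest power of two $L$ with $e^{C_2L}\le cw$, for a small constant $c$.

### 4.3 Tightness of the Trade-off

Consider a single stream from a family of densities
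$$p_\theta=p_0+\sum_{i=1}^N\theta_i\phi_i,\qquad\theta\in[-1,1]^N,\quad N\ge2.$$
The functions $\phi_i$ are supported on disjoint cells $\mathcal B_i$, and for every $\theta$,
$$\int\phi_i=0,\qquad|\phi_i|\le b\,p_\theta,\qquad\int_{\mathcal B_i}p_\theta\le\frac1N.\tag{3}$$
Let $\tau_0=\lceil6N\ln N\rceil$, and let $J\ge1$ be an integer with $2^{J-1}\tau_0\le n$. Define
$$\kappa=b^2/N,\qquad\lambda=n\kappa,\qquad W=\min\{N,\ 4+17m/J\}.$$
The full stream carries Fisher information at most $\lambda$ about each parameter. The next lemma says that the state retains at most $W$ parameters' worth of it.

**Lemma 6 (Fisher Information of the State).** *Let $\xi=(\phi_i/p_\theta)_{i\le N}$. For every $m$-bit algorithm, every $\theta$, and every $t\le n$,*
$$\mathbb E_\theta\Big|\,\mathbb E_\theta\Big[\sum_{u\le t}\xi(X_u)\,\Big|\,M_t\Big]\Big|^2\le\lambda W.$$

Bounds on Fisher information in terms of message length are due to Barnes et al. (2020). The gain of a logarithm across time scales originates in the coin problem (Braverman et al., 2020). Wu et al. (2026, Lemma B.3) prove such a Fisher bound for streaming mean estimation. Their bound adds the number of parameters to the number of bits, which we must avoid because $N$ can be exponentially larger than $m$.

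We then show that Lemma 6 controls the higher derivatives of the acceptance probability in each coordinate. This gives the main tool.

**Theorem 7 (Moment Matching under a Space Budget).** *Let $\pi_0,\pi_1$ be probability measures on $[-1,1]$ whose first $K\ge1$ moments agree, and suppose $\lambda\le K/88$. If $A(\theta)$ is the acceptance probability of an $m$-bit test on $n$ samples from $p_\theta$, then*
$$\Big|\int A\,d\pi_1^{\otimes N}-\int A\,d\pi_0^{\otimes N}\Big|\le2^{-K}\sqrt W.$$

In our application $J\asymp\log(1/\varepsilon)$, so $W=O(w)$. Appendix C proves both results and deduces the lower bounds of Theorem 3.

### 4.4 Mergeable Summaries

Algorithm 2 reads the two streams together and relies on their i.i.d. order. Suppose instead that each stream is summarised separately, as in Basu and Chanda (2025), and allow a shared random seed.

**Theorem 8 (Optimal Summary Size).** *Estimating TV within $\varepsilon$ with probability $2/3$ from separate summaries requires $\Omega(\varepsilon^{-2\gamma/(2+\gamma)})$ bits, for any number of samples. Conversely, $\widetilde O(\varepsilon^{-2\gamma/(2+\gamma)})$ bits and $O(\varepsilon^{-2-\gamma})$ samples suffice. The summaries are vectors of counts, so they ignore arrival order and merge by addition.*

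The proof is in Appendix D.

## 5 Application: Auditing Privacy

Privacy audits based on density estimation measure $\mathrm{HS}_\beta(p\|q)=\int(p-\beta q)_+$ (Koskela and Mohammadi, 2024).

**Corollary 9.** *For each fixed $\beta\ge1$, Theorem 3 holds for $\mathrm{HS}_\beta$, with constants that may also depend on $\beta$.*

*Proof.* We have $\mathrm{HS}_\beta=\frac12\int|p-\beta q|+\frac{1-\beta}2$. For the upper bound, multiply the weights of samples from $q$ by $\beta$ and take $f=p-\beta q$. For the lower bounds, use the family of Appendix C.3 and a fixed smooth, compactly supported $q$ equal to $1/(2\beta)$ on $[0,1]^d$. Then $\mathrm{HS}_\beta(p_\theta\|q)-\mathrm{TV}(p_\theta,p_0)$ does not depend on $\theta$. ∎

## 6 Discussions and Future Works

For Lipschitz densities on the line and $\Theta(\varepsilon^{-3})$ samples, the space needed for TV distance depends on how the streams are read. Separate summaries need $\widetilde\Theta(\varepsilon^{-2/3})$ bits, while joint reading needs $\Theta(\log(1/\varepsilon))$ bits. In the joint model, $w\le1/\varepsilon$ words reduce the sample size by a factor of order $\log^2w$.

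We have not optimised the constants or the computation within an update. It remains open whether the mergeable bound can be attained without a shared seed, and whether the trade-off persists when $s$ is unknown.

## References

- J. Acharya, S. Bhadane, P. Indyk, Z. Sun. Estimating entropy of distributions in constant space. NeurIPS, 2019.
- M. Aliakbarpour, A. McGregor, J. Nelson, E. Waingarten. Estimation of entropy in constant space with improved sample complexity. NeurIPS, 2022.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- D. Basu, D. Chanda. Sublinear algorithms for estimating Wasserstein and TV distances: Applications to fairness and privacy auditing. arXiv:2503.07775, 2025.
- M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
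- T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- I. Diakonikolas, T. Gouleakis, D. M. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Y. Han, J. Jiao, R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Relat. Fields*, 2020.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- A. Koskela, J. Mohammadi. Auditing differential privacy guarantees using density estimation. arXiv:2406.04827, 2024.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
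- Z. Lyu, Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.
- E. Price, K. Tian, Z. Xun, Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
- Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

# Appendix

## A Pointwise Error (Lemma 4)

The resource bounds follow from the description of Algorithm 1 and $\sum_j\nu_j\le2\nu_0$.

Let $y_j,\sigma_j$ be the quantities of Lemma 1 for batch $j$, and let $y=\sum_jy_j=\int\chi_{a,x}f$. By (1),
$$|y-f(x)|\le C_0a,\qquad|y_0-f(x)|\le C_0aL,$$
$$\sigma_j^2\le Ca^2L\,2^{j(1+\gamma)}\quad(j\ge0),\qquad|y_j|\le3C_0a_j=aD_j/6\quad(j\ge1).$$
Define
$$\psi(u)=\frac2\pi\int_0^{1/a}\frac{1-\cos\omega u}{\omega^2}\,d\omega.$$
The same integral over $(0,\infty)$ equals $|u|$, so $0\le|u|-\psi(u)\le4a/\pi$. Also $|\psi'|\le2$, by the standard bound on the sine integral.

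**Step 1: A bound on a complex disc.** Let $F(\omega)=e^{-\mathrm i\omega y_0}\prod_jU_j(\omega)$, and take $\omega\in\mathbb C$ with $|\omega|\le2/a$. Lemma 1 with $\zeta=\mathrm i\omega$ and $\zeta'=\bar\zeta$ gives
$$\|e^{-\mathrm i\omega y_0}U_0(\omega)\|_2^2=e^{|\omega|^2\sigma_0^2}\le e^{CL}.$$
For $j\ge1$ and any $B\ge1$, Lemma 1 and Cauchy–Schwarz give
$$\|U_j(\omega)\|_2\le e^{|\omega y_j|}\sum_{l\le D_j}\frac{(|\omega|\sigma_j)^l}{\sqrt{l!}}\le e^{D_j/3}\sqrt{D_j+1}\;B^{D_j/2}\exp\Big(\frac{|\omega|^2\sigma_j^2}{2B}\Big).$$
With $B=2^{j(2+\gamma)}$, the logarithm of the right side is at most $C(1+j)2^{-j}L$. These bounds sum to $O(L)$. The batches are independent, so $\|F(\omega)\|_2\le e^{CL}$.

**Step 2: Mean square error.** Expand $F(\omega)=1+\sum_{k\ge1}Z_k(\mathrm i\omega)^k$, where the $Z_k$ are real. Cauchy's formula on $|\omega|=2/a$ and Minkowski's inequality give $\|Z_k\|_2\le(a/2)^ke^{CL}$. Thus, for $0\le\omega\le1/a$,
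$$F(\omega)=1+\mathrm i\omega Z_1+E(\omega),\qquad\|E(\omega)\|_2\le(a\omega)^2e^{CL}.$$
Substituting into the definition of $T_a$ yields
$$T_a(x)=\psi(y_0)+Z_1\psi'(y_0)-\frac2\pi\int_0^{1/a}\frac{\operatorname{Re}(e^{\mathrm i\omega y_0}E(\omega))}{\omega^2}\,d\omega.$$
The first term is within $CaL$ of $|f(x)|$. The other two have $L^2$ norm at most $ae^{CL}$. This proves the second error bound, and it justifies exchanging expectation and integration below.

**Step 3: Bias.** Let $0\le\omega\le1/a$. Lemma 1 gives $\mathbb EU_0(\omega)=e^{\mathrm i\omega y_0}$. For $j\ge1$, it gives $\mathbb EU_j(\omega)=e^{\mathrm i\omega y_j}+\rho_j$, where Taylor's theorem and $k!\ge(k/e)^k$ imply
$$|\rho_j|\le\frac{|\omega y_j|^{D_j+1}}{(D_j+1)!}\le\Big(\frac{a\omega}2\Big)^{D_j+1}\le(a\omega)^2\,2^{-D_j-1}.$$
The $D_j$ are distinct positive integers, so $\sum_j|\rho_j|\le(a\omega)^2/2$. By independence,
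$$\Big|\mathbb E\prod_jU_j(\omega)-e^{\mathrm i\omega y}\Big|\le\prod_{j\ge1}(1+|\rho_j|)-1\le(a\omega)^2.$$
Hence $|\mathbb ET_a(x)-\psi(y)|\le2a/\pi$. Since $\psi(y)$ is within $Ca$ of $|f(x)|$, the bias bound follows. ∎

## B Estimation Guarantee of Algorithm 2 (Theorem 5)

The hypothesis implies $L\le1/\varepsilon$ and $e^{2C_1L}L^\gamma\le\varepsilon^{-\gamma/2}$. Fix a tile, and write $\eta=\eta_z$ and $u=a/\eta\in\{1,2,4,\dots\}$.

**Step 1: One round.** The value $\Delta_a(x)$ depends only on samples in the window $x+(2aL)^{1/s}[0,1]^d$. The grid has mesh at most $\eta^{1/s}$. Therefore the windows of two independent grid points meet with probability at most $C(aL)^\gamma$.

Given two locations with disjoint windows, the two values are independent, by Poisson sampling. Their conditional means are functions of independent locations, so these means are uncorrelated. By (2) and the law of total covariance, the average computed in a round has variance at most
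$$a^2e^{2C_1L}\Big(\frac1P+C(aL)^\gamma\Big)\le a^2\big(1+C\varepsilon^{-\gamma/2}a^\gamma\big)\le C\eta^2u^{2+\gamma/2}.$$
The last inequality uses $\eta\le\varepsilon$ and $a\le1$.

**Step 2: One tile.** The expectations telescope to the average of $\mathbb ET_\eta$ over $\Gamma_z$. By Lemma 4 and Hölder continuity, this average is within $C\eta$ of $\int_{Q_z}|f|$.

The rounds are independent and $R_a\asymp u^{2+3\gamma/4}$. Hence the contribution of the tile has variance at most $C\eta^2\sum_uu^{-\gamma/4}=O(\eta^2)$. Its expected number of samples is at most
$$C\sum_aR_av_za^{-2-\gamma}L^{-1-\gamma}\le Cv_z\eta^{-2-\gamma}L^{-1-\gamma}\sum_uu^{-\gamma/4}=O(v_z\eta^{-2-\gamma}L^{-1-\gamma}).$$

**Step 3: All tiles.** The omitted tiles have mass $O(\varepsilon)$, and $\sum_z\eta_z=O(\varepsilon)$. So the root mean square error is $O(\varepsilon)$. Since $\sum_zv_z(1+|z|)^{(d+1)(2+\gamma)}<\infty$, the expected number of samples is $O(\varepsilon^{-2-\gamma}L^{-1-\gamma})$.

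**Step 4: Space.** Abort if the next batch would take the total number of samples above $100$ times this bound. All counters, batch countdowns, loop indices and grid points then fit in $O(\log(1/\varepsilon))$ bits each.

For a constant $C'$, there are at most $\varepsilon^{-C'}$ rounds. By (2), we may also assume that the absolute values of their contributions have expected sum at most $\varepsilon^{-C'}$. Round each contribution towards zero to a multiple of $\varepsilon^{C'+1}$, and abort if the running sum exceeds $100\varepsilon^{-C'}$ in absolute value. Rounding adds error at most $\varepsilon$. By Markov's inequality, the algorithm aborts with probability at most $0.02$.

Only one round is active at a time, so $O(PL)=O(e^{C_2L})$ words suffice. Markov's inequality for the squared error completes the proof. ∎

## C Lower Bounds

In C.1 and the first two steps of C.2, all expectations are under a fixed $p_\theta$. By (3), the variables $\xi_i(X)$ are centred, pairwise orthogonal, bounded by $b$, and of variance at most $\kappa$.

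### C.1 Proof of Lemma 6

**Step 1: One block.** Let $\mathbf X$ be a block of $\tau\ge\tau_0$ samples, and let $Z$ be the sum of $\xi$ over the block. We claim that every finite-valued random variable $M$ satisfies
$$\mathbb E\big|\mathbb E[Z\mid M]\big|^2\le\tau\kappa\,\big(4I(\mathbf X;M)+1\big).\tag{4}$$

Let $\Lambda$ record which cell, if any, contains each sample. Given $\Lambda$, the summands of $Z$ are independent and centred. Call $\Lambda$ good if every cell contains at most $2\tau/N$ samples. By Chernoff's bound, $\Lambda$ is bad with probability at most $Ne^{-\tau/(3N)}\le1/N$.

For good $\Lambda$, Hoeffding's lemma gives $\ln\mathbb E[e^{\langle x,Z\rangle}\mid\Lambda]\le\tau\kappa|x|^2$ for all $x\in\mathbb R^N$. Put $\mu=\mathbb E[Z\mid\Lambda,M]$. The Donsker–Varadhan inequality with $x=\mu/(2\tau\kappa)$ gives
$$|\mu|^2\le4\tau\kappa\,\mathrm{KL}\big(P_{\mathbf X\mid\Lambda,M}\,\|\,P_{\mathbf X\mid\Lambda}\big).$$
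This divergence has expectation $I(\mathbf X;M\mid\Lambda)\le I(\mathbf X;M)$, because $\Lambda$ is a function of $\mathbf X$.

For bad $\Lambda$, we use $\mathbb E[|\mu|^2\mid\Lambda]\le\mathbb E[|Z|^2\mid\Lambda]\le\tau b^2$. This contributes at most $\tau\kappa$ overall. Jensen's inequality now proves (4).

**Step 2: One time scale.** It suffices to prove the lemma at time $n$, since an algorithm may freeze its state earlier. Extend the i.i.d. stream to all integer times, with the algorithm ignoring samples outside $[1,n]$. Put
$$G=\mathbb E\Big[\sum_{u=1}^n\xi(X_u)\,\Big|\,M_n\Big],\qquad\Phi=\mathbb E|G|^2,\qquad G_t=\mathbb E[G\mid M_t].$$
By the Markov property, $G_t$ is a martingale with respect to the full history.

Fix $\tau\in[\tau_0,n]$, and let $Z_t$ be the sum of $\xi(X_u)$ over $u\in(t,t+\tau]$. Each time in $[1,n]$ lies in $\tau$ such blocks, and the other samples are independent of $G$. Thus, summing over $1-\tau\le t\le n-1$,
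$$\tau\Phi=\sum_t\mathbb E\langle G,Z_t\rangle=\sum_t\mathbb E\big\langle G_{t+2\tau}-G_t,\ \mathbb E[Z_t\mid M_t,M_{t+2\tau}]\big\rangle.\tag{5}$$
Orthogonality of martingale increments gives $\sum_t\mathbb E|G_{t+2\tau}-G_t|^2\le2\tau\Phi$.

Define
$$\delta(u,\tau)=H(M_u\mid M_{u-2\tau})-H(M_u\mid M_{u-\tau}),$$
which is nonnegative by the Markov property. Let $u=t+2\tau$, and let $\mathbf X$ be the block $(t,t+\tau]$. This block is independent of $M_t$, and
$$H(M_u\mid M_t,\mathbf X)\ge H(M_u\mid M_t,\mathbf X,M_{t+\tau})=H(M_u\mid M_{t+\tau}).$$
Hence $I(\mathbf X;M_t,M_u)\le\delta(u,\tau)$.

There are at most $2n$ terms in (5), and each has $1\le u\le3n$. Cauchy–Schwarz and (4) give
$$\Phi\le4\lambda+8\kappa\sum_{u=1}^{3n}\delta(u,\tau).\tag{6}$$

**Step 3: All time scales.** For each $u$, the sum of $\delta(u,2^j\tau_0)$ over $0\le j<J$ telescopes to at most $H(M_u)\le m\ln2$. Averaging (6) over these scales gives $\Phi\le\lambda(4+24m\ln2/J)$. Jensen's inequality also gives $\Phi\le\lambda N$. ∎

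### C.2 Proof of Theorem 7

**Step 1: What the state retains at order $k$.** Let $S^k_{t,i}$ be the $k$-th elementary symmetric polynomial in $\xi_i(X_1),\dots,\xi_i(X_t)$. Put
$$g^k_{t,i}=\mathbb E[S^k_{t,i}\mid M_t],\qquad\Phi_k(t)=\sum_i\mathbb E(g^k_{t,i})^2.$$
We have $S^k_{t,i}=S^k_{t-1,i}+\xi_i(X_t)S^{k-1}_{t-1,i}$. Given $M_{t-1}$, the earlier samples are independent of $(X_t,M_t)$. Therefore
$$\mathbb E[S^k_{t,i}\mid M_{t-1},X_t,M_t]=g^k_{t-1,i}+\xi_i(X_t)\,g^{k-1}_{t-1,i}.$$
The two terms on the right are orthogonal, so Jensen's inequality gives
$$\Phi_k(t)\le\Phi_k(t-1)+\kappa\,\Phi_{k-1}(t-1).$$
Lemma 6 says that $\Phi_1(t)\le\lambda W$, and $\Phi_k(0)=0$ for $k\ge1$. By induction,
$$\Phi_k(t)\le\lambda W\kappa^{k-1}\binom t{k-1}.\tag{7}$$

**Step 2: Derivatives of the acceptance probability.** Let $V_n$ be the acceptance indicator and $V_t=\mathbb E[V_n\mid M_t]$. Replacing $\theta_i$ by $y$ multiplies the likelihood by $\prod_t(1+(y-\theta_i)\xi_i(X_t))$. Thus
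$$A(\theta_{-i},y)=\sum_{k=0}^nc_{k,i}(\theta)(y-\theta_i)^k,\qquad c_{k,i}(\theta)=\mathbb E[V_nS^k_{n,i}].\tag{8}$$

Let $k\ge2$ and $h_{t,i}=\mathbb E[(V_t-V_{t-1})\xi_i(X_t)\mid M_{t-1}]$. Write $S^k_{n,i}=\sum_tS^{k-1}_{t-1,i}\xi_i(X_t)$. The martingale property of $V_t$ and the conditional independence from Step 1 give
$$c_{k,i}=\sum_t\mathbb E\big[(V_t-V_{t-1})S^{k-1}_{t-1,i}\xi_i(X_t)\big]=\sum_t\mathbb E\big[g^{k-1}_{t-1,i}h_{t,i}\big].$$
By Bessel's inequality, applied conditionally on $M_{t-1}$,
$$\sum_{t,i}\mathbb Eh_{t,i}^2\le\kappa\sum_t\mathbb E(V_t-V_{t-1})^2\le\kappa/4.$$
Cauchy–Schwarz and (7) now show, for every $\theta$, that
$$\sum_i|c_{k,i}(\theta)|\le\Big(\frac\kappa4\sum_{t=1}^n\Phi_{k-1}(t-1)\Big)^{1/2}\le\frac12\sqrt{\frac{W\lambda^k}{(k-1)!}}.\tag{9}$$

**Step 3: Interpolating the priors.** For $u\in[0,1]$, let $\pi_u=(1-u)\pi_0+u\pi_1$. Then
$$\frac d{du}\int A\,d\pi_u^{\otimes N}=\int\sum_i\int A(\theta_{-i},y)\,d(\pi_1-\pi_0)(y)\,d\pi_u^{\otimes N}(\theta).$$
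Insert (8). The terms with $k\le K$ vanish because the moments match. For the others, $|\int(y-\theta_i)^k\,d(\pi_1-\pi_0)|\le2^{k+1}$. By (9) and $1/(k-1)!\le(2e/k)^k$, the derivative has absolute value at most
$$\sqrt W\sum_{k>K}\Big(\frac{8e\lambda}k\Big)^{k/2}\le\sqrt W\sum_{k>K}2^{-k}=2^{-K}\sqrt W.$$
Integrating over $u$ proves the theorem. ∎

### C.3 Proof of the Lower Bounds in Theorem 3

**The family.** Fix a smooth, compactly supported density $p_0$ equal to $1/2$ on $[0,1]^d$. Fix a smooth $\phi\ne0$, compactly supported in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1/4$.

For $1/h\in\mathbb N$, split $[0,1]^d$ into $N=h^{-d}$ cubes with lower corners $x_i$, and set $\phi_i(x)=h^s\phi((x-x_i)/h)$. The densities $p_\theta$ have uniformly bounded supports and $s$-Hölder norms, so they satisfy Assumption 2. Condition (3) holds with $b=h^s$. With $c_1=\frac12\int|\phi|$,
$$\mathrm{TV}(p_\theta,p_{\theta'})=\frac{c_1h^s}N\sum_i|\theta_i-\theta'_i|.\tag{10}$$
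We take $q=p_0$. The second stream then has a fixed law and is part of the algorithm's randomness.

**The priors.** We use the following consequence of Bernstein's theorem on polynomial approximation of $|y|$ (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). There is $c_0\in(0,1]$ such that, for every even $K\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal first $K$ moments and $\int|y|\,d(\pi_1-\pi_0)\ge c_0/K$.

**The parameters.** Let $K$ be the least even integer with $2^K\ge10\sqrt{21w}$. Then $K\asymp\log w=O(\log(1/\varepsilon))$. Take the smallest $h$ with $1/h\in\mathbb N$ and $c_0c_1h^s\ge4K\varepsilon$. Thus $h^s\asymp K\varepsilon$, $N\asymp(K\varepsilon)^{-\gamma}$, and $N\le\varepsilon^{-\gamma}$. Set
$$n=\Big\lfloor\frac{KN}{88h^{2s}}\Big\rfloor\asymp\varepsilon^{-2-\gamma}K^{-1-\gamma},$$
so that $\lambda\le K/88$.

We have $n/\tau_0=\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$. Hence we may take $J=\lceil\log_2(1/\varepsilon)\rceil$, which gives $W\le21w$. By Theorem 7, the acceptance probabilities of any $m$-bit test under the two product priors differ by at most $0.1$.

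**The reduction.** By (10), the means of $\mathrm{TV}(p_\theta,p_0)$ under the two priors differ by at least $4\varepsilon$. Its standard deviation under either prior is at most $c_1h^s/\sqrt N\le\varepsilon/10$, for small $\varepsilon$.

Suppose an $\varepsilon$-accurate estimator uses at most $n$ samples. Threshold its output at the midpoint of the two means. By Chebyshev's inequality, this test is correct under each prior with probability at least $0.99\cdot\frac23=0.66$. Its acceptance probabilities differ by at least $0.32$, a contradiction. Hence $n^*(\varepsilon,m)>n$.

Finally, for $h=1$ the distance in (10) takes every value in $[0,c_1]$. Each value must lie within $\varepsilon$ of one of the $2^m$ possible outputs, so $2^m\ge c_1/(2\varepsilon)$. ∎

## D Optimal Summary Size (Theorem 8)

**Lower bound.** Two players hold $\theta,\theta'\in\{0,1\}^N$ and must decide whether their Hamming distance is at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$. With public randomness and error $1/3$, this requires $\Omega(N)$ bits of communication (Chakrabarti and Regev, 2012).

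In the family of Appendix C.3, take the smallest $h$ with $1/h\in\mathbb N$ and $c_1h^s/\sqrt N>\varepsilon$. Then $N\asymp\varepsilon^{-2\gamma/(2+\gamma)}$. The players sample from $p_\theta$ and $p_{\theta'}$ and exchange their summaries. By (10), an $\varepsilon$-accurate estimate solves their problem.

**Upper bound.** We use the control variates of Bakhvalov (1959). Keep the tiles with $|z|\le C\log^\alpha(1/\varepsilon)$; the others have mass $O(\varepsilon)$. Take $\eta=\eta_z$ and $\Gamma_z$ as in Algorithm 2, and let $n=\lceil\varepsilon^{-2-\gamma}\rceil$. For $x\in Q_z$, put
$$\hat f(x)=\frac1n\sum_{t\le n}\big(\chi_{\eta,x}(X_t)-\chi_{\eta,x}(Y_t)\big).$$
Each value of $\hat f$ is determined by $O(1)$ counts from each stream. Since $v_z\eta^{-2-\gamma}\le Cn$, (1) gives $\|\hat f(x)-f(x)\|_2\le C\eta$.

Split $Q_z$ into $k\asymp\eta^{-2\gamma/(2+\gamma)}$ equal cubes. On each cube, let $g$ interpolate $\hat f$ at a fixed tensor grid of $(r+1)^d$ nodes, with degree at most $r$ in each variable. This interpolation is bounded and reproduces Taylor polynomials of degree $r$. Therefore
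$$\|g(x)-f(x)\|_2\le C(k^{-1/\gamma}+\eta)=O(k^{-1/\gamma}).$$

Use the shared seed to draw $x_1,\dots,x_k$ independently and uniformly from $\Gamma_z$. Estimate $\int_{Q_z}|f|$ by
$$\frac1{|\Gamma_z|}\sum_{x\in\Gamma_z}|g(x)|+\frac1k\sum_{i=1}^k\big(|\hat f(x_i)|-|g(x_i)|\big).$$
Given the data, its mean is the grid average of $|\hat f|$, which is within $O(\eta)$ of $\int_{Q_z}|f|$ in $L^2$. Its expected conditional variance is $O(k^{-1-2/\gamma})=O(\eta^2)$.

Summing over the tiles gives root mean square error $O(\varepsilon)$. Each tile needs $O(k)$ counts, for a total of $\widetilde O(\varepsilon^{-2\gamma/(2+\gamma)})$ bits. Markov's inequality and a rescaling of $\varepsilon$ complete the proof. ∎
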